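# ELLA on Arbitrary Task Streams: The Exact Corruption Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Efficient Lifelong Learning Algorithm (ELLA) of Ruvolo and Eaton is known to converge when tasks are i.i.d., compactly supported, and have unique, well-conditioned sparse codes. We prove its convergence guarantees for individual task sequences, without these three assumptions and without changing the updates. The analysis determines exactly how much corruption ELLA tolerates. If an adaptive adversary may replace $O(Tb_T)$ of the first $T$ tasks, for a regularly decreasing $b_T$, then convergence is guaranteed **if and only if** $\sum_T b_T^2/T<\infty$. In particular, ELLA withstands $T/(\log T)^{1/2+\epsilon}$ adversarial tasks, while $O(T/\sqrt{\log T})$ such tasks can make it cycle forever. We also give dimension-free finite-time bounds that are quadratic in the corrupted fraction, even when the objective is nonsmooth.

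## 1. Introduction

A lifelong learner has little control over its experience. Its tasks may be correlated, arranged into a curriculum, or supplied by an unreliable source. A useful guarantee should say how much of this irregularity the learner can absorb.

ELLA (Ruvolo & Eaton, 2013a) writes each task model as a sparse combination of shared components. It is efficient because it does not recompute the codes of old tasks. Its main theorem justifies this shortcut: the basis stabilizes, the cost of using old codes vanishes, and the basis approaches the stationary points of the expected cost. However, the theorem requires i.i.d. tasks from a compact set and a uniform eigenvalue condition on every sparse coding problem. It does not cover adaptively chosen tasks, or even regression with Gaussian features.

In this paper, we replace these assumptions with a deterministic condition on the task sequence. A direct perturbation of the existing proof would charge a corrupted fraction $b_T$ linearly, and so require $\sum_T b_T/T<\infty$. We show that the true charge is quadratic. Corrupted tasks do harm only in proportion to how far the basis moves, and the square of that movement is controlled by the progress that ELLA makes. We then construct a task distribution on which this condition cannot be weakened.

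## 2. Related Work

The analysis of ELLA follows that of online dictionary learning (Mairal et al., 2009), which Mairal (2013) generalized to stochastic majorization-minimization. Later work allows approximate surrogates (Mensch et al., 2018), Markovian data (Lyu et al., 2020), and federated data (Dieuleveut et al., 2025). The closest results are those of Lyu (2022), who proves convergence and rates for smooth losses under hidden Markov sampling. These analyses draw the data from a fixed stochastic source. In contrast, ours holds path by path, covers nonsmooth losses and adaptive corruption, and has a matching converse. Lyu's polynomial rates use unequal data weights. We keep ELLA's equal weights and do not claim a faster rate on clean data.

Powell & Lyu (2024) permit arbitrary recurrent sampling, but from a fixed finite data set. Hu & Duan (2026) study defenses against poisoning in continual learning, whereas we study the tolerance of the undefended algorithm.

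For smooth stochastic gradient descent, a bias that is small at every step is known to enter quadratically (Ajalloeian & Stich, 2020). Our corruptions are individually large and may arrive in bursts. Tadić & Doucet (2017) show that vanishing bias gives convergence to the chain-recurrent set, which can exceed the stationary set (Hurley, 1995). They obtain stationarity under high-order differentiability, which ELLA's objective can lack.

Our lower bound uses Whitney's (1935) function that is nonconstant on a connected critical set. Ríos-Zertuche (2020) closed such a set into a loop to defeat the subgradient method. We realize a loop inside ELLA's own objective, using ridge expansions in the style of Barron (1993) and Klusowski & Barron (2018), and determine the corruption needed to traverse it.

## 3. Approach

We first recall ELLA and define two measures of irregularity for a task stream. We then prove the convergence guarantees, and sharpen them for smooth costs.

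Norms are Euclidean or Frobenius, except that $\|D\|$ and norms of Hessians and their inverses are spectral. We write $J_T$ for the set of integers in $[T/4,T]$.

### 3.1. The Lifelong Learning Problem

ELLA summarizes a task as $z=(\theta,D)$, where $\theta\in\mathbb R^d$ is a single-task model and $D\succeq0$ is a curvature matrix. Fix $\lambda,\mu>0$. For a basis $L\in\mathbb R^{d\times k}$, let

$$\ell(L,s,z)=(\theta-Ls)^\top D(\theta-Ls)+\mu\|s\|_1,\qquad f(L,z)=\min_s\ell(L,s,z).$$

Given tasks $z_1,z_2,\dots$ and any $L_0$, the updates are

$$s_T\in\arg\min_s\ell(L_{T-1},s,z_T),\qquad L_T=\arg\min_L\hat g_T(L),$$

$$\hat g_T(L)=\lambda\|L\|^2+\frac1T\sum_{t\le T}\ell(L,s_t,z_t).$$

This is the recursion analyzed by Ruvolo & Eaton (2013a, Equations 3–5), with one new task per iteration. We allow ties between codes to be broken arbitrarily. For a task distribution $P$, the empirical and expected costs are

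$$g_T(L)=\lambda\|L\|^2+\frac1T\sum_{t\le T}f(L,z_t),\qquad g(L)=\lambda\|L\|^2+\mathbb E_Pf(L,z).$$

We track the cost of keeping old codes and the recent movement of the basis:

$$\Delta_T=\hat g_T(L_T)-g_T(L_T)\ge0,\qquad r_T=\max_{t\in J_T}\|L_t-L_T\|.$$

### 3.2. Task Stream Model

Let $q(z)=\theta^\top D\theta$, and define the *size* of a task as

$$w(z)=1+q(z)+\|D\|\,q(z)^2/\mu^2 .$$

We compare the stream with a *reference stream* $\tilde z_1,\tilde z_2,\dots$, which is used only in the analysis and may equal the stream itself. Let $W$ be a bound on the average sizes, as in Assumption A below, and let $\mathcal B=\{L:\|L\|\le1+\sqrt{2W/\lambda}\}$. Put

$$E_t=g_t-g,\qquad \tilde E_t(L)=\frac1t\sum_{i\le t}f(L,\tilde z_i)-\mathbb E_Pf(L,z).$$

The *corruption* at time $T$ is

$$\beta_T=\frac1T\sum_{t\le T:\ z_t\ne\tilde z_t}\big(w(z_t)+w(\tilde z_t)\big).$$

The *discrepancy* $\eta_T$ is the least $\eta\ge0$ such that, for all $t\in J_T$ and $L,L'\in\mathcal B$,

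$$|\tilde E_t(0)|\le\eta,\qquad|\tilde E_t(L)-\tilde E_t(L')|\le\eta\,(\|L-L'\|+\eta).$$

Finally, let $\omega_T=\beta_T^2+\eta_T$.

### 3.3. Convergence Guarantees

Propositions 1–3 establish the following:

1. The movement of the basis is controlled by the cost of the old codes.
2. That cost obeys a finite-time bound, and the surrogate, empirical and expected costs have a common limit.
3. The basis approaches the stationary set of $g$.

We use two assumptions, neither of which involves randomness in the stream:

**A.** $\mathbb E_Pw\le W$, and for every $T$ both $\frac1T\sum_{t\le T}w(z_t)$ and $\frac1T\sum_{t\le T}w(\tilde z_t)$ are at most $W$.

**B.** $\sum_T(\beta_T^2+\eta_T)/T<\infty$.

Assumption A is in force throughout. Assumption B is needed only where stated. In this subsection, $C$ denotes constants that depend only on $\lambda$ and $W$, and $\Lambda=\lambda+W$.

**Lemma 1:**

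A. $f(\cdot,z)$ takes values in $[0,q(z)]$ and is $w(z)$-Lipschitz. The function $g-\Lambda\|\cdot\|^2$ is concave.

B. $\lambda\|V\|^2\le\hat g_T(L_T+V)-\hat g_T(L_T)\le\Lambda\|V\|^2$ for all $V$.

C. $\lambda\|L_T\|^2\le\hat g_T(L_T)\le2W$ for $T\ge1$, and $\|L_T-L_{T-1}\|\le Cw(z_T)/T$ for $T\ge2$.

**Proof:** Comparison with $s=0$ shows that every optimal code has $\ell\le q$ and $\|s\|_1\le q/\mu$. For such a code,

$$\ell(L+V,s,z)=f(L,z)+\langle G,V\rangle+(Vs)^\top D(Vs),\qquad G=-2D(\theta-Ls)s^\top.$$

Here $\|G\|\le2\|D\|^{1/2}q^{3/2}/\mu\le w$, and the last term lies in $[0,w\|V\|^2]$. Thus $f(L+V,z)-f(L,z)\le w\|V\|+w\|V\|^2$, and subdividing the segment gives the Lipschitz bound. Also, $f-w\|\cdot\|^2$ is a minimum of concave functions over $\|s\|_1\le q/\mu$. This proves (A).

Part (B) follows by expanding the quadratic $\hat g_T$ at its minimizer. For (C), use $\hat g_T(L_T)\le\hat g_T(0)\le2W$. Finally, $\nabla\hat g_T(L_{T-1})=(G+2\lambda L_{T-1})/T$, with $G$ taken for the newest task, and strong convexity bounds the step. ■

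By Lemma 1, $\tilde E_t$ is $2W$-Lipschitz and $\eta_T\le2W$. Moreover, for $t\in J_T$ and $L,L'\in\mathcal B$,

$$|E_t(0)|\le4\beta_T+\eta_T,\qquad|E_t(L)-E_t(L')|\le(4\beta_T+\eta_T)\|L-L'\|+\eta_T^2.\tag{1}$$

Our potential function and its error terms are

$$\Phi_t=g(L_t)+\Delta_t=\hat g_t(L_t)-E_t(L_t),\qquad\xi_t=E_t(L_{t-1})-E_t(L_t).$$

Since $s_t$ is optimal at $L_{t-1}$, we have $\hat g_t(L_t)\le\hat g_t(L_{t-1})=g_t(L_{t-1})+(1-1/t)\Delta_{t-1}$. This is the basic comparison of Mairal et al. (2009). It rearranges to

$$\Phi_t\le\Phi_{t-1}-\Delta_{t-1}/t+\xi_t\qquad(t\ge2).\tag{2}$$

The next lemma charges corruption against the *diameter* of the recent trajectory, which can be much smaller than its length.

**Lemma 2:** For $a\le b$ in $J_T$,

$$\Big|\sum_{a<t\le b}\xi_t\Big|+|E_a(L_b)-E_a(L_a)|\le C(\beta_Tr_T+\eta_T).$$

**Proof:** Equation 1 handles the second term, since $r_T,\eta_T\le C$. For the first, write $E_t=\tilde E_t+\frac1t\sum_{i\le t}c_i$, where $c_i=f(\cdot,z_i)-f(\cdot,\tilde z_i)$. A corrupted index $i$ contributes

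$$\sum_{t=\max(i,a+1)}^b\frac1t\big(c_i(L_{t-1})-c_i(L_t)\big).$$

Without the weights $1/t$, every partial sum telescopes and has magnitude at most $2r_T(w(z_i)+w(\tilde z_i))$. The weights decrease and are at most $4/T$. By Abel's inequality, all corrupted indices together contribute at most $8\beta_Tr_T$.

It remains to bound $\sum_{a<t\le b}(\tilde E_t(L_{t-1})-\tilde E_t(L_t))$. Write $\eta=\eta_T$. The sum vanishes if $\eta=0$, so assume $\eta>0$. Give index $t$ the mass $m_t=(w(z_t)+w(\tilde z_t))/T$. The total mass is at most $2W$. By Lemma 1, $Cm_t$ bounds both $\|L_t-L_{t-1}\|$ and the Lipschitz constant of

$$\tilde E_t-\tilde E_{t-1}=\big(f(\cdot,\tilde z_t)-\mathbb E_Pf-\tilde E_{t-1}\big)/t.$$

Cut $(a,b]$ into consecutive blocks, closing each as soon as its mass exceeds $\eta$. There are at most $1+2W/\eta\le4W/\eta$ blocks.

In a block $(u,v]$, the indices $u<t<v$ have total mass at most $\eta$. Replacing $\tilde E_t$ by $\tilde E_u$ in their terms therefore costs at most $C\eta^2$. These terms then telescope to $\tilde E_u(L_u)-\tilde E_u(L_{v-1})$, which has magnitude at most $C\eta^2$. The term $t=v$ has magnitude at most $\eta(Cm_v+\eta)$. Summing over blocks gives $C\eta$. ■

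**Proposition 1:** For every $T$, $\;r_T^2\le C(\Delta_T+\omega_T)$.

**Proof:** Let $a\in J_T$. The function $T(\hat g_T-g_T)$ is a sum of nonnegative terms, so it dominates $a(\hat g_a-g_a)$. Evaluating at $L_T$ and applying Lemma 1B,

$$4\Delta_T\ge\hat g_a(L_T)-g_a(L_T)\ge\hat g_a(L_a)+\lambda\|L_T-L_a\|^2-g(L_T)-E_a(L_T).$$

Equivalently,

$$\lambda\|L_T-L_a\|^2\le3\Delta_T+(\Phi_T-\Phi_a)+E_a(L_T)-E_a(L_a).$$

Equation 2 and Lemma 2 now give $\lambda r_T^2\le3\Delta_T+C(\beta_Tr_T+\eta_T)$. Young's inequality absorbs the term containing $r_T$. ■

**Proposition 2:**

A. For every $N$,
$$\sum_{T\le N}\frac{\Delta_T+r_T^2}{T}\le C\Big(1+\sum_{T\le N}\frac{\beta_T^2+\eta_T}{T}\Big).$$

B. Under Assumption B, $r_T\to0$, and $\hat g_T(L_T)$, $g_T(L_T)$ and $g(L_T)$ converge to a common limit.

**Proof:** Combine Equation 2, Lemma 2, Proposition 1 and Young's inequality. For $a\le b$ in $J_T$, this gives

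$$\Phi_b+\sum_{a\le t<b}\frac{\Delta_t}{t+1}\le\Phi_a+X_T,\qquad X_T:=\frac{\Delta_T}4+C\omega_T.\tag{3}$$

Let $T_j$ minimize $X_T$ over $2^j\le T<2^{j+1}$. Then $T_0=1$, $T_{j-1}\in J_{T_j}$, and

$$X_{T_j}\le2\sum_{2^j\le t<2^{j+1}}\frac{X_t}{t+1}.\tag{4}$$

Let $n$ be the largest integer with $2^{n+1}-1\le N$. Sum Equation 3 with $a=T_{j-1}$ and $b=T=T_j$ over $1\le j\le n$. We have $0\le\Phi_t\le C$, and the omitted terms $\Delta_t/(t+1)$ with $T_n\le t\le N$ total at most $8W$. Hence

$$\sum_{t\le N}\frac{\Delta_t}{t+1}\le C+\frac12\sum_{t\le N}\frac{\Delta_t}{t+1}+C\sum_{t\le N}\frac{\omega_t}{t+1}.$$

Rearranging and using Proposition 1 proves (A).

Under Assumption B, part (A) and Equation 4 give $\sum_jX_{T_j}<\infty$. Thus $\Delta_{T_j}$, $\omega_{T_j}$ and $r_{T_j}$ tend to zero. Since $0\le\Phi_{T_j}\le\Phi_{T_{j-1}}+X_{T_j}$, the sequence $\Phi_{T_j}$ has a limit $\Phi_\infty$. For $T_{j-1}\le t\le T_j$,

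$$\Phi_{T_j}-X_{T_j}\le\Phi_t\le\Phi_{T_{j-1}}+X_{T_j},\qquad|g(L_t)-g(L_{T_j})|\le Cr_{T_j}.$$

So both $\Phi_t$ and $g(L_t)$ tend to $\Phi_\infty$, and $\Delta_t\to0$. Equation 1 with $T=T_j$ gives $E_t(L_t)\to0$, which yields the other two limits. Finally, four consecutive intervals $[T_{j-1},T_j]$ cover $J_T$ for large $T$, so $r_T\to0$. ■

When codes are not unique, $g$ need not be differentiable. We measure stationarity by

$$R(L)=\max_{\|V\|\le1}\big\{g(L+V)-g(L)-2\Lambda\|V\|^2\big\}\ge0.$$

The function in braces is concave by Lemma 1A. Hence $R(L)=0$ exactly when $0$ lies in the Clarke subdifferential of $g$ at $L$, and we call such points *stationary*. Where $g$ is differentiable, this means $\nabla g(L)=0$. If $\nabla g$ is Lipschitz, taking $V$ proportional to $\nabla g(L)$ shows that $R\ge c\|\nabla g\|^2$ on bounded sets, for some $c>0$.

**Proposition 3:** For every $T$, $R(L_T)\le\Delta_T+C\omega_T$, so $\sum_{T\le N}R(L_T)/T$ also obeys the bound of Proposition 2A. Under Assumption B, the distance from $L_T$ to the stationary set of $g$ tends to zero.

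**Proof:** Let $\|V\|\le1$. From $g_T\le\hat g_T$ and Lemma 1B,

$$g(L_T+V)-g(L_T)\le\Delta_T+\Lambda\|V\|^2+E_T(L_T)-E_T(L_T+V).$$

Apply Equation 1, subtract $2\Lambda\|V\|^2$, and maximize over $V$. This proves the bound.

Under Assumption B, it follows that $R(L_{T_j})\to0$. The function $R$ is uniformly continuous on $\mathcal B$, and $r_{T_j}\to0$, so $R(L_T)\to0$. Every limit point of the bounded sequence $L_T$ is therefore stationary. ■

### 3.4. Smooth Task Costs

The discrepancy also enters quadratically under the kind of regularity that Ruvolo & Eaton derive from their eigenvalue condition:

**C.** The sizes $w(z_t)$ are bounded, and $g$ and all $f(\cdot,z_t)$ have uniformly Lipschitz gradients on $\mathcal B$.

**Proposition 4:** Under Assumptions A and C, the limits in Propositions 2 and 3 hold whenever $\sum_T(\beta_T+\eta_T)^2/T<\infty$.

**Proof:** We freeze the basis over a block, as in the analysis of incremental gradient methods (Bertsekas & Tsitsiklis, 2000). Constants may now depend on Assumption C.

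Let $F_t=f(\cdot,z_t)+\lambda\|\cdot\|^2$, and let $H_t$ be the Hessian of $t\hat g_t$. Its eigenvalues lie in $[2\lambda t,2\Lambda t]$, and $\|H_t^{-1}-H_{t-1}^{-1}\|\le C/t^2$. Since $\ell(\cdot,s_t,z_t)$ touches $f(\cdot,z_t)$ from above at $L_{t-1}$, their gradients agree there. Hence, for $t\ge2$,

$$L_t=L_{t-1}-H_t^{-1}\nabla F_t(L_{t-1}).\tag{5}$$

Fix a small $\alpha>0$, an integer $a_0\ge2/\alpha$, and $a_{i+1}=\lfloor(1+\alpha)a_i\rfloor$. On the block $[a,b]=[a_i,a_{i+1}]$, put

$$G_i=\nabla g(L_a),\qquad\delta_i=\max_{a\le t\le b}\|\nabla E_t(L_a)\|,\qquad h_i=\max_{a\le t\le b}\|L_t-L_a\|.$$

For any $T\in[b,2b]$, apply Equation 1 to a step of length $\min(\eta_T,1)$ along $\nabla E_t(L_a)$, letting the length tend to zero if $\eta_T=0$. Smoothness gives $\delta_i\le C(\beta_T+\eta_T)$. The ranges $[b,2b]$ have bounded overlap, so $\sum_i\delta_i^2<\infty$.

Now write $\nabla F_t(L_{t-1})=G_i+\nabla(F_t-g)(L_a)+O(h_i)$. The middle terms have partial sums $u\nabla E_u(L_a)-a\nabla E_a(L_a)$, of norm at most $3a\delta_i$. Summation by parts in Equation 5 gives

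$$L_u-L_a=-\sum_{a<t\le u}H_t^{-1}G_i+O(\delta_i+\alpha h_i)\qquad(a<u\le b),$$

with constants independent of $\alpha$. For small $\alpha$, we obtain $h_i\le C(\alpha\|G_i\|+\delta_i)$, and then

$$g(L_b)-g(L_a)\le-c\alpha\|G_i\|^2+C\|G_i\|(\delta_i+\alpha h_i)+Ch_i^2\le-\tfrac{c\alpha}2\|G_i\|^2+\tfrac C\alpha\delta_i^2.$$

Thus $g(L_{a_i})$ converges and $G_i,h_i\to0$. It follows that $g(L_T)$ converges, $\nabla g(L_T)\to0$, and $r_T\to0$.

Task $t\ge2$ contributes at most $C\|L_T-L_{t-1}\|/T$ to $\Delta_T$. These distances are bounded, and for each $\epsilon>0$ they vanish uniformly over $\epsilon T\le t\le T$. So $\Delta_T\to0$. Lastly, $E_t(L_t)\to0$ by Equation 1, applied at the $T\in[b,2b]$ that minimizes $\beta_T+\eta_T$. ■

## 4. Evaluation

We evaluate the guarantees analytically, first on several kinds of task stream and then against a worst-case instance. Call a positive sequence $b_T$ a *budget* if it decreases to zero and $T^{1/4}b_T$ is nondecreasing.

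### 4.1. Task Streams

**Lemma 3:** Let the reference stream be random, with Assumption A holding a.s. for a possibly random $W$. Suppose that $\sup_L\mathbb E|\tilde E_T(L)|=O(T^{-p})$ for some $p\in(0,1]$. Then a.s. $\eta_T=O(T^{-p'})$ for some $p'>0$.

**Proof:** It suffices to treat each ball of integer radius. Let $n=2^j$ and $h=n^{-p/(dk+2)}$. Take an $h$-net of the ball and a grid of times spanning $[n,2n]$ with gaps at most $hn$. Together they give $O(h^{-dk-1})$ pairs. The maximum $Y$ of $|\tilde E_t(L)|$ over these pairs has mean $O(h)$. By Markov's inequality and Borel–Cantelli, a.s. $Y\le\sqrt h$ for all large $j$.

Each $\tilde E_t$ is $2W$-Lipschitz, and $\sum_{i\le t}f(L,\tilde z_i)$ is nondecreasing in $t$. Interpolating in $L$ and then in $t$ gives $|\tilde E_t(L)|\le2Y+5Wh$ on the whole ball for $n\le t\le2n$. Finally, a uniform bound $\epsilon\le1$ on $|\tilde E_t|$ for $t\in J_T$ implies $\eta_T\le\sqrt{2\epsilon}$. ■

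**Unbounded Tasks** Let $z_t=\tilde z_t$ be i.i.d. with $\mathbb E[(1+\|D\|)q^2]<\infty$. The strong law gives Assumption A, and Lemma 3 applies with $p=1/2$. Propositions 2 and 3 therefore hold a.s., with no condition on the codes. Together with Lemma 1C, this contains Propositions 1–3 of Ruvolo & Eaton (2013a). Independence matters here only through the strong law and the variance bound, so dependent streams with these two properties are also covered.

**Corrupted Tasks** Let $\tilde z_t$ be i.i.d. with compact support. An adversary, who may know the entire stream, replaces $O(Tb_T)$ of the first $T$ tasks by tasks from a compact set. Then $\beta_T=O(b_T)$, so ELLA converges a.s. if $\sum b_T^2/T<\infty$. If instead a fixed fraction $b$ is replaced, then a.s.

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{T\le N}\frac{\Delta_T+R(L_T)}T=O(b^2).$$

**Actively Selected Tasks** As in active task selection (Ruvolo & Eaton, 2013b), suppose the learner chooses its own order from a pool. Let the pool be i.i.d. with compact support, and let the first $T$ chosen tasks lie among the first $T(1+b_T)$ draws. They then differ from the first $T$ draws in at most $Tb_T$ members. Taking $\tilde z=z$ gives $\eta_T=O(b_T+T^{-p'})$. Every selection rule therefore converges a.s. if $\sum b_T/T<\infty$. Under Assumption C, $\sum b_T^2/T<\infty$ suffices.

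### 4.2. A Worst-Case Instance

We build a cost that can be climbed along paths of arbitrarily small slope and then descended along a steep one. From here on, constants may depend on the instance.

**The Landscape** Let $B$ be the closed unit ball of $\mathbb R^9$, and let $e_i$ denote the standard basis vectors. Let $\sigma(x)$ be a smooth nondecreasing function of $x_1$ that equals $0$ for $x_1\le-\frac12$ and $1$ for $x_1\ge\frac12$.

For small $\rho$, the interior of $B$ contains $M>\rho^{-8}$ disjoint closed balls $S_i(B)$, where $S_i(x)=o_i+\rho x$. Put $K=M\rho>1$. Choose disjoint polygonal arcs $\mathcal A_0,\dots,\mathcal A_M$ that join $-e_1$ to $S_1(-e_1)$, each $S_i(e_1)$ to $S_{i+1}(-e_1)$, and $S_M(e_1)$ to $e_1$. Apart from their endpoints, the arcs lie inside $B$ and avoid the small balls.

Choose a smooth function $\varphi_1$ that equals

- $\sigma$ near the complement of the interior of $B$,
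- $(i-1+\sigma\circ S_i^{-1})/M$ near $S_i(B)$, and
- $i/M$ near $\mathcal A_i$.

These closed sets meet only at arc endpoints, near which the prescriptions agree. A partition of unity therefore provides $\varphi_1$.

For a word $v\in\{1,\dots,M\}^m$, let $S_v=S_{v_1}\circ\dots\circ S_{v_m}$, and call $S_v(B)$ a *cell of level $m$*. Define

$$\varphi=\sigma+\sum_{m\ge0}M^{-m}\sum_{|v|=m}(\varphi_1-\sigma)\circ S_v^{-1}.$$

The terms of level $m$ have disjoint supports and $C^8$ norm $O((M\rho^8)^{-m})$, so $\varphi\in C^8$. On a cell of level $m$, we have $\varphi=\text{const}+M^{-m}\varphi\circ S_v^{-1}$. Hence $\|\nabla\varphi\|\le CK^{-m}$ on that cell. Also, $\nabla\varphi=0$ on each $\mathcal A_i$, and hence on each $S_v(\mathcal A_i)$.

Let $\Pi_0$ be the diameter from $-e_1$ to $e_1$. Obtain $\Pi_{m+1}$ from $\Pi_m$ by replacing the diameter of each level-$m$ cell with the arcs $S_v(\mathcal A_i)$ and the diameters of its subcells. Close $\Pi_m$ into a loop $\Gamma_m$ by passing from $e_1$ through $e_1+2e_2$ and $-e_1+2e_2$ to $-e_1$. Call the middle one of these three segments the *slide*.

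A *rest point* of $\Gamma_m$ is a point not interior to a level-$m$ diameter. Rest points lie on all later loops, in the same order.

**Lemma 4:**

A. On $\Gamma_m$ away from the slide, $\|\nabla\varphi\|\le CK^{-m}$. On the slide, $-\nabla\varphi$ points forward, vanishes near the ends, and is not identically zero.

B. Along the rest points of $\Pi_m$, $\varphi$ is nondecreasing from $0$ to $1$. A stretch between rest points over which $\varphi$ rises by $h$ has length at most $C(hK^m+1)$.

**Proof:** Part (A) follows from the gradient bounds above and from $\varphi=\sigma$ outside $B$. For (B), $\varphi$ is constant on each arc and rises by $M^{-i}$ across each cell of level $i$. The stretch thus meets at most $hM^i+2$ such cells. Its length is at most $C\sum_{i\le m}\rho^i(hM^i+2)\le C(hK^m+1)$. ■

**The Task Distribution** Take $k=1$, $d=10$, and $D=\kappa I$ for a constant $\kappa>0$. Soft thresholding gives

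$$f(L,z)=\kappa\|\theta\|^2-\frac{(\kappa|\langle L,\theta\rangle|-\mu/2)_+^2}{\kappa\|L\|^2}.\tag{6}$$

The fraction vanishes near $L=0$. Hence Assumption C holds whenever $\theta$ ranges over a compact set.

**Lemma 5:** For all $\lambda,\mu>0$, there are $\kappa,\epsilon_1,\epsilon_2>0$, a compactly supported $P$, and a closed ball $\mathcal U$ of radius at most $\frac14$ about $e_{10}$ with the following properties. On $\mathcal U$, $\|\nabla g\|\le\lambda/2$. For $\|x\|\le3$, the point $\iota(x)=(\epsilon_1x,1)$ is interior to $\mathcal U$, and

$$g(\iota(x))=\text{const}+\epsilon_2\varphi(x),\qquad\nabla g(\iota(x))=(\epsilon_2/\epsilon_1)\,(\nabla\varphi(x),0).$$

**Proof:** Call $\Psi$ *representable* on $\mathcal U$ if there

$$\Psi(L)=\int(|\langle L,u\rangle|-c)_+^2\,d\nu(u,c),$$

for a finite positive measure $\nu$ on unit vectors $u$ and offsets $c$ in a compact subset of $(0,\infty)$. Given $\nu\ne0$, choose $\kappa$ so that $(4\kappa c^2/\mu^2)\,d\nu$ is a probability measure. Let $P$ be the resulting law of $\theta=\mu u/(2\kappa c)$. By Equation 6,

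$$g(L)=\text{const}+\lambda\|L\|^2-\Psi(L)/\|L\|^2\quad\text{on }\mathcal U.\tag{7}$$

*Step 1: on some $\mathcal U$, every polynomial of degree at most four that is close to $\lambda\|L\|^4$ is representable.* Write $y=\langle L,u\rangle$. Consider the convex cone generated by the polynomials $(y-c)^n$, with $n\in\{2,3,4\}$ and $0<c<\langle e_{10},u\rangle$. Each generator is representable near $e_{10}$. For $n=2$, use a point mass. For $n=3,4$ and $c\le y\le2$, use that $(y-c)^n$ is a positive multiple of $\int_c^2(y-\tau)_+^2(\tau-c)^{n-3}d\tau$.

Suppose that $\|L\|^4$ is not interior to this cone, within the polynomials of degree at most four. Then some linear functional $\chi\ne0$ is nonnegative on the cone and has $\chi(\|L\|^4)\le0$. The identity

$$y^4=(y-c)^4+4c(y-c)^3+12\int_0^c(y-\tau)^2\tau\,d\tau$$

gives $\chi(y^4)\ge\chi((y-c)^4)\ge0$. The average of $y^4$ over the hemisphere of admissible $u$ is a positive multiple of $\|L\|^4$. By continuity, $\chi(y^4)=0$, and so $\chi((y-c)^4)=0$ for every admissible $(u,c)$.

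By scaling, this polynomial identity holds on an open subset of $\mathbb R^{11}$, and hence for all $(u,c)$. Fourth powers of affine functions span the polynomials of degree at most four, so $\chi=0$, a contradiction.

Thus $\lambda\|L\|^4$ is interior to a simplex with vertices in the cone. These vertices involve finitely many generators, so one ball $\mathcal U$ serves for all of them.

*Step 2: extending the landscape.* Choose $\epsilon_1$ so that $\iota$ maps $\{\|x\|\le4\}$ into $\mathcal U$. Let $\tilde\varphi\in C^8$ have compact support and equal $\varphi(x/\epsilon_1)$ for $\|x\|\le4\epsilon_1$. Put $\psi_0=(1+\|x\|^2)\tilde\varphi$ and $\psi_1=2\tilde\varphi$, and write $\psi_j(x)=\int\hat\psi_j(\zeta)e^{i\zeta\cdot x}d\zeta$.

Let $\langle\zeta\rangle=(1+\|\zeta\|^2)^{1/2}$. Both $\langle\zeta\rangle^8\hat\psi_j$ and $\langle\zeta\rangle^{-5}$ lie in $L^2(\mathbb R^9)$, so

$$\int(|\hat\psi_0|+|\hat\psi_1|)\langle\zeta\rangle^3d\zeta<\infty.\tag{8}$$

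Define

$$\Xi(x,1+\tau)=\operatorname{Re}\int e^{i\zeta\cdot x}\Big(\hat\psi_0\cos(\langle\zeta\rangle\tau)+\hat\psi_1\frac{\sin(\langle\zeta\rangle\tau)}{\langle\zeta\rangle}\Big)d\zeta.$$

At $\tau=0$, we have $\Xi=\psi_0$ and $\partial_\tau\Xi=\psi_1$. Therefore $\Xi(L)/\|L\|^2$ equals $\tilde\varphi$ on that hyperplane and has zero normal derivative there.

*Step 3: positivity.* The function $\Xi$ is an integral of sinusoids $h(\langle L,u\rangle)$, with $u$ the unit vector along $(\pm\zeta,\langle\zeta\rangle)$. These directions satisfy $\langle e_{10},u\rangle\ge1/\sqrt2$, so $y=\langle L,u\rangle\in[\frac14,2]$ on $\mathcal U$. Let $A=\sup|h'''|$, and let $h_2$ be the quadratic Taylor polynomial of $h$ at $\frac14$. Then

$$h_2(y)+\tfrac A6\big(y-\tfrac14\big)^3-h(y)=\tfrac12\int_{1/4}^2(y-c)_+^2\,\big(A-h'''(c)\big)\,dc,$$

and the density on the right is nonnegative. Equation 8 allows us to integrate this identity over the sinusoids. We obtain a cubic polynomial $Q$ such that $Q-\Xi$ is representable.

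For small $\epsilon_2$, Step 1 shows that

$$\Psi=(\lambda\|L\|^4-\epsilon_2Q)+\epsilon_2(Q-\Xi)$$

is representable. Equation 7 then gives $g=\text{const}+\epsilon_2\Xi/\|L\|^2$ on $\mathcal U$. Decreasing $\epsilon_2$ if necessary ensures $\|\nabla g\|\le\lambda/2$. ■

### 4.3. Results

**Proposition 5:** Fix $\lambda,\mu>0$, let $P$ be as in Lemma 5, and let $L_0=\iota(-e_1)$. Let $b_T$ be any budget with $\sum b_T^2/T=\infty$, and let $\epsilon>0$. There is an adversary that sees only the past and a.s. replaces $O(Tb_T)$ of the first $T$ i.i.d. tasks by tasks from a fixed compact set, such that with probability at least $1-\epsilon$:

A. $g(L_T)$ does not converge.

B. $L_T$ has a nonstationary limit point.

**Proof:** *Steering tasks.* For $L\in\mathcal U$ and $\|v\|\le\lambda$, set

$$y=2\lambda L-v,\qquad s=\langle L,y\rangle/\mu>0,\qquad\theta(L,v)=sL+y/(2\kappa s).$$

Then $2\kappa\langle L,\theta-Ls\rangle=\mu$, so $s$ is the optimal code of this task at $L$. Its regularized cost has gradient $\nabla F(L)=2\lambda L-2\kappa s(\theta-Ls)=v$. These tasks form a compact set.

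The adversary replaces the first $N_0$ tasks by $\theta(L_0,0)$, where $N_0$ is large. Then $L_{N_0}=L_0$. Afterwards, Equation 5 holds with scalars satisfying $2\lambda T\le H_T\le CT$ and $0\le H_T-H_{T-1}\le C$. The constants do not depend on $N_0$.

*A moving target.* Identify the loops with their images under $\iota$. Let *phase $m$* consist of the times $T>N_0$ with $K^{-m}\le b_T<K^{-m+1}$, and let $\tau_m$ be the sum of $1/T$ over this phase. Each phase is finite, and $\sum_mK^{-2m}\tau_m=\infty$.

Start a target at $\gamma_{N_0}=L_0$. At time $T$ in phase $m$, advance it along $\Gamma_m$ by length $K^{-m}/T$. If $\gamma_{T-1}$ is on the slide, advance it by an additional $\|\nabla g(\gamma_{T-1})\|/H_{T-1}$. There is one exception: on reaching a level-$m$ diameter that it cannot cross before the phase ends, the target waits at the entrance for the rest of the phase.

Each phase thus ends at a rest point, and $\gamma_T$ is determined before task $T$ arrives. For large $N_0$, Lemma 4A gives

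$$\|H_{T-1}(\gamma_T-\gamma_{T-1})+\nabla g(\gamma_{T-1})\|\le Cb_T.\tag{9}$$

We claim that the target completes infinitely many laps. In phase $m$ it travels at least $K^{-m}\tau_m-C\rho^m$, so its total distance is infinite. If it completed only finitely many laps, it would therefore remain forever in one ascent through the paths $\Pi_m$. The rises $h_m$ of $\varphi$ in the later phases would sum to at most one. Lemma 4B would give $K^{-2m}\tau_m\le C(h_m+K^{-m})$, contradicting $\sum_mK^{-2m}\tau_m=\infty$.

*Tracking the target.* Put $Y_T=L_T-\gamma_T$ and

$$v_T=-H_{T-1}\big(\gamma_T-\gamma_{T-1}-Y_{T-1}/T\big).$$

The adversary stops interfering at the first time that $\|Y_T\|>T^{-1/3}$. Until then, for large $N_0$, we have $L_{T-1}\in\mathcal U$. Since $b_T\ge b_1T^{-1/4}$ and $\nabla g$ is Lipschitz, Equation 9 also gives $\|v_T-\nabla g(L_{T-1})\|\le C_1b_T$.

Let $p_T=2C_1b_T/\lambda$, which is at most one for large $N_0$. Using an independent coin with success probability $p_T$, the adversary replaces task $T$ by $\theta(L_{T-1},v)$, where

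$$v=\nabla g(L_{T-1})+\frac{v_T-\nabla g(L_{T-1})}{p_T},\qquad\|v\|\le\lambda.$$

The conditional mean of $\nabla F_T(L_{T-1})$ is then exactly $v_T$. Equation 5 yields

$$TY_T=(T-1)Y_{T-1}+Z_T+O(1/T),\qquad Z_T=\frac{T}{H_{T-1}}\big(v_T-\nabla F_T(L_{T-1})\big).$$

The $Z_T$, set to zero after stopping, are bounded martingale differences. For large $N_0$, stopping at time $T$ requires $\|\sum_{N_0<t\le T}Z_t\|>T^{2/3}/2$. By Azuma's inequality in each coordinate, the probability of ever stopping is at most $\sum_{T>N_0}20e^{-cT^{1/3}}$. This is less than $\epsilon$ for large $N_0$.

If the adversary never stops, then $L_T-\gamma_T\to0$. The steps of the target tend to zero, so every point of the slide is a limit point of $L_T$. Along the slide, $g$ falls by $\epsilon_2$ and has nonzero gradient somewhere. This proves (A) and (B).

Finally, $\sum_{t\le T}b_t\le b_TT^{1/4}\sum_{t\le T}t^{-1/4}\le\frac43Tb_T$. By the strong law for independent coins, the number of replacements is a.s. $O(Tb_T)$. ■

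Combining Proposition 5 with Section 4.1 gives the threshold.

**Theorem:** Let $b_T$ be a budget. The following are equivalent:

1. For all $d,k,\lambda,\mu,L_0$, every compactly supported $P$, and every adversary that replaces $O(Tb_T)$ of the first $T$ i.i.d. tasks by tasks from a compact set, a.s. the costs $\hat g_T(L_T)$, $g_T(L_T)$ and $g(L_T)$ have a common limit and $L_T$ approaches the stationary set of $g$.
2. $\sum_Tb_T^2/T<\infty$.

The instance in Proposition 5 has unique codes and satisfies Assumption C. The threshold is therefore the same with or without that assumption, and the exponent two in Proposition 4 cannot be increased.

## 5. Conclusion

We have shown that ELLA's convergence needs neither independent tasks, compact support, nor unique codes, and that its tolerance to adaptive corruption is characterized by $\sum_Tb_T^2/T<\infty$. Like the original theorem, our results concern stationarity for the quadratic task model with one new task per iteration. Extending them to tasks that return with new data remains open. So does the question of whether the discrepancy $\eta_T$, like the corruption, can be charged quadratically without Assumption C.
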